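\documentclass[letterpaper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{conjecture}[theorem]{Conjecture}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\Dv}{\mathsf{D}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\Qb}{\overline{Q}}
\newcommand{\zb}{\bar\zeta}
\newcommand{\eps}{\varepsilon}
\newcommand{\ii}{\mathrm{i}}

\title{Beating Message Passing in Spiked PCA\\Takes Quadratic Communication}
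\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The power method finds principal components with little memory, and
approximate message passing (AMP) refines its output when the components have
structure such as sparsity. Far better estimates are often statistically
possible. We prove that they require quadratic resources. Our setting is the
spiked model of fixed rank with Gaussian noise and $\Theta(d)$ samples in
dimension~$d$. The latent factors are centered with four finite moments, and
the rows of the spike are drawn from any fixed prior of finite support. If
each machine holds a small enough fraction of the samples, then exceeding the
state evolution limit of AMP by a constant takes $\Omega(d^2)$ bits of
communication. The result is unconditional and allows any number of rounds and
unlimited computation. It has two applications in this model.

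{\bf Streaming PCA.} No algorithm for which the product of passes and memory
is $o(d^2)$ exceeds the state evolution limit. For centered priors of rank one
this determines the optimal accuracy, under a regularity condition: it is that
of the power method followed by AMP. Below the spectral threshold such
algorithms learn nothing about a centered spike, even one so sparse that a
single pass with $O(d^2)$ bits recovers it almost perfectly.

{\bf Matrix-vector algorithms.} The same limit holds for every algorithm that
makes $o(d/\log d)$ adaptive matrix-vector products with the data. The known
optimality theorems for first-order methods cover a constant number of
products.
\end{abstract}

\section{Introduction}

On large data sets, principal component analysis is carried out by algorithms
that never hold the covariance matrix. The noisy power method of Hardt and
Price~\cite{HP14} is the model example. It keeps a few vectors, multiplies
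them approximately by the covariance matrix, and so runs on a stream in space
nearly linear in the dimension.

The power method makes no use of prior knowledge about the components. When
they are known to be sparse or discrete, one can denoise the iterate after
every multiplication. The best known scheme of this kind is \emph{approximate
message passing} (AMP), which is just as frugal with memory. Yet AMP often
stops far short of the accuracy that the samples allow~\cite{LKZ17,Mio17}. Is
that a defect of these particular iterations, or the price of not storing the
data? We show that it is the latter, and that the price is given by the
formula that describes AMP.

\paragraph{The model.}
Fix a rank $k$, a ratio $\alpha>0$ and two distributions $\mu,\nu$ on $\R^k$.
\emph{Throughout the paper, $\mu$ has mean zero and a finite fourth moment,
and $\nu$ has finite support.} The spike $V\in\R^{d\times k}$ has i.i.d.\ rows
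$v_j\sim\nu$. We observe $n=n(d)$ samples, where $n/d\to\alpha$:
\begin{equation}\label{eq:model}
z_i=\frac{Vu_i}{\sqrt d}+w_i,\qquad u_i\sim\mu,\quad w_i\sim N(0,I_d).
\end{equation}
All of $V,u_i,w_i$ are independent. We write $Z,U,W$ for the matrices with
rows $z_i,u_i,w_i$. A Gaussian $\mu$ gives the spiked covariance model, and a
finitely supported $\mu$ gives a mixture of Gaussians.

As in~\cite{HP14}, an algorithm outputs a subspace, whose dimension may be
larger than $k$. If $P$ is the orthogonal projection onto it, we measure
accuracy by the $k\times k$ \emph{overlap} $V^\top PV/d$. An upper bound on
the overlap is a lower bound on the error of any estimate $\widehat V$, since
$(V-\widehat V)^\top(V-\widehat V)\succeq V^\top(I-P)V$ when $P$ projects onto
the columns of~$\widehat V$.

For a distribution $\pi$ on $\R^k$ and a matrix $Q\succeq0$, let $x\sim\pi$
and $y\sim N(Qx,Q)$. We call $y$ an observation of $x$ of \emph{strength} $Q$,
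and put
\[
\Gamma_\pi=\E\,xx^\top,\qquad
\Phi_\pi(Q)=\E\big[\E[x\mid y]\,\E[x\mid y]^\top\big].
\]
Thus $\Gamma_\pi-\Phi_\pi(Q)$ is the error matrix of the best estimate of $x$
from $y$. One step of AMP changes the overlap according to the \emph{state
evolution} map
\[
\Psi(Q)=\Phi_\nu\big(\alpha\,\Phi_\mu(Q)\big).
\]
For $\eta>0$, let $Q_\eta$ be the limit of the iteration
$Q\mapsto\Psi(Q)+\eta I$ started at $0$. The \emph{state evolution limit} is
$Q_*=\lim_{\eta\downarrow0}Q_\eta$. Both limits exist by
Lemma~\ref{lem:phi}. Informally, $Q_*$ is where AMP gets stuck if it is given
a tiny push at every step, so that it can leave unstable fixed points.

\begin{figure}[h]
\centering
\fbox{\begin{minipage}{0.85\textwidth}
\textbf{Input:} Samples $z_1,\dots,z_n$, divided among machines by a fixed
partition.
\begin{enumerate}
\item The machines write bits on a shared blackboard. The contents of the
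board determine who writes next.
\item Each bit is an arbitrary measurable function of the board, the writer's
samples, and public and private random coins.
\end{enumerate}
\textbf{Output:} One machine computes a projection $P$ from the board, its
samples and the coins.
\end{minipage}}
\caption{A blackboard protocol.}\label{fig:protocol}
\end{figure}

Our main theorem applies to every protocol of the form in
Figure~\ref{fig:protocol}.

\begin{theorem}\label{thm:main}
Fix the model~\eqref{eq:model}. For every $\eps>0$ there is a $c>0$ such that
the following holds for all large $d$. Suppose that each machine holds at most
$cn$ samples, that at most $cd^2$ bits are written in total, and that the
output $P$ has rank at most $cd$. Then, with probability at least $1-\eps$,
\[
\frac1d\,V^\top PV\preceq Q_*+\eps I .
\]
\end{theorem}

Some bound on the share of each machine is needed, because a machine holding
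all samples can compute the Bayes estimator by itself. The order $d^2$ cannot
be improved either (Proposition~\ref{prop:sparse}). The simplest consequence
of the theorem concerns the spectral threshold $\alpha\lambda^2=1$
of~\cite{BBP05,Paul07}, below which ordinary PCA fails.

\begin{corollary}\label{cor:threshold}
Suppose that $\nu$ has mean zero and $\Gamma_\nu=I$, and let
$\lambda=\|\Gamma_\mu\|$. If $\alpha\lambda^2<1$, then $Q_*=0$. Hence a
protocol with $o(n)$ samples per machine, $o(d^2)$ bits and output rank $o(d)$
has overlap tending to $0$ in probability.
\end{corollary}

So below this threshold, no centered prior on the spike helps a protocol of
subquadratic cost. The corresponding statement for polynomial-time algorithms
is a well-known conjecture~\cite{LKZ17}. Our result does not address running
time.

\subsection{Application to streaming PCA}

A streaming algorithm reads $z_1,\dots,z_n$ in order, $L$ times over, and
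keeps $S$ bits from one sample to the next. It may use randomness and perform
any computation on its memory and the current sample. Its output is determined
by its final memory and its coins.

\begin{corollary}\label{cor:stream}
Fix the model~\eqref{eq:model}. For every $\eps>0$ there is a $c>0$ such that,
for all large $d$, every streaming algorithm with $LS\le cd^2$ and output rank
at most $cd$ has overlap $\preceq Q_*+\eps I$ with probability at least
$1-\eps$.
\end{corollary}

For example, an algorithm that stores a constant number of vectors, with
$O(\log d)$ bits per entry, needs $\Omega(d/\log d)$ passes to improve on
$Q_*$. In rank one, known algorithms reach $Q_*$ in $O(\log d)$ passes.

\begin{proposition}\label{prop:upper}
Let $k=1$, let $\nu$ have mean zero and variance one, and let $\mu$ be
Gaussian or bounded, with variance $\lambda$. Suppose that
$\alpha\lambda^2>1$. Let $q_1$ be the smallest positive fixed point of $\Psi$,
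and suppose that $\Psi(q)<q$ for all $q$ slightly larger than $q_1$. Then
$Q_*=q_1$. For every $\eps>0$, the power method followed by AMP reaches
overlap $Q_*-\eps$ with probability $1-o(1)$, using $O(\log d)$ passes and
$O(d\log d)$ bits.
\end{proposition}

Under these conditions, the best possible accuracy is therefore the same for
every budget $LS$ from $O(d\log^2d)$ up to $o(d^2)$. At order $d^2$ the
picture can change completely.

\begin{proposition}[Sparse PCA]\label{prop:sparse}
Let $k=1$ and $\mu=N(0,\lambda)$ with $0<\alpha\lambda^2<1$. Let $\nu$ put
mass $\rho/2$ on each of $\pm\rho^{-1/2}$ and the rest on $0$. For every
sufficiently small constant $\rho>0$, one pass with $O(d^2)$ bits finds a line
with overlap at least $0.99$, with probability $1-o(1)$. Every algorithm with
$LS=o(d^2)$ and output rank $o(d)$ has overlap tending to $0$ in probability.
\end{proposition}

\subsection{Application to matrix-vector algorithms}

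A matrix-vector algorithm accesses the data only through products $Zq$ and
$Z^\top q'$. It chooses the vectors adaptively, receives exact real answers,
and is otherwise unrestricted. This class contains the block power method,
with or without injected noise, as well as Krylov methods, gradient methods on
the matrix factorization objective, and the Gibbs sampler that alternates
between $U$ and~$V$.

\begin{corollary}\label{cor:matvec}
Fix the model~\eqref{eq:model}. For every $\eps>0$ there is a $c>0$ such that,
for all large $d$, every randomized algorithm that makes at most $cd/\log d$
products and has output rank at most $cd$ has overlap $\preceq Q_*+\eps I$
with probability at least $1-\eps$.
\end{corollary}

Since $d$ products reveal $Z$, the number of products is within a logarithmic
factor of the most that such a statement can allow.

\subsection{Related Work}

\paragraph{Optimality of message passing.}
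AMP for low-rank matrices and its state evolution are developed
in~\cite{RF12,LKZ17,MV21}, and the Bayes error is computed in~\cite{Mio17}.
The closest predecessors of our result are those of Celentano, Montanari and
Wu~\cite{CMW20} and Montanari and Wu~\cite{MWu22}. They show that AMP is
optimal among first-order methods run for a number of iterations that does not
grow with~$d$. Their bounds are sharp at every iteration, while ours concerns
the limit. Another line of work compares AMP with polynomials in the data, of
constant degree~\cite{MWe22} and recently of growing
degree~\cite{Li26,FJSW26}. These results restrict the form of the estimator.
We restrict only the flow of information.

\paragraph{Streaming PCA.}
Streaming power iterations were analyzed in~\cite{MCJ13,HP14}, and Oja's
algorithm in~\cite{JJKNS16,AL17}. Dey~\cite{Dey26} locates the phase
transition of Oja's algorithm in the spiked model. Price and Xun~\cite{PX24}
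prove a quadratic space lower bound for one pass over a worst-case stream.
Simchowitz, El Alaoui and Recht~\cite{SER18} show that finding a spike takes
logarithmically many matrix-vector products. Theirs is a bound on the speed of
convergence, whereas ours bounds the point of convergence.

\paragraph{Memory and communication in statistics.}
Tradeoffs between samples and memory or communication are known for many
problems, including sparse mean estimation~\cite{BGMNW16},
parities~\cite{Raz16}, correlation detection~\cite{DS18} and tensor
PCA~\cite{DH24}. Recent work treats sparse PCA detection with several
passes~\cite{GHPS26} and further high-dimensional problems with one
pass~\cite{MS26}. These results give orders of growth. To our knowledge, none
of them identifies the limiting accuracy in a model such as~\eqref{eq:model}.

\paragraph{Techniques.}
Lemma~\ref{lem:resample} conditions on posterior samples until one more sample
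makes little difference. The same principle underlies the pinning
lemma~\cite{Mon08,RT12}, and the conclusion resembles presampling in
cryptography~\cite{Unr07}. Our stopping rule is modeled on the sparse vector
technique of differential privacy~\cite{DR14}. Removing the signal from one
row or column at a time is the cavity method of statistical physics.

\subsection{Open Questions}

Our proof uses that the samples of a machine, given their factors, have a
sufficient statistic of dimension $O(d)$. This fails for regression problems,
although we expect the conclusion to survive.

\begin{conjecture}
The analogue of Theorem~\ref{thm:main} holds for noisy generalized linear
models with Gaussian design, including phase retrieval.
\end{conjecture}

The proof also uses that each entry of the data belongs to one machine. It
does not cover a symmetric matrix distributed by rows, where two machines see
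each entry. Finally, the argument passes to limits and gives no explicit value
of $c$. A quantitative version would be needed for growing rank or for
sparsity $\rho=o(1)$.

\section{Two lemmas on Gaussian observations}

Logarithms are natural. For a random matrix $Y$ and a random variable $\cG$,
let $\Dv(Y\mid\cG)$ be the expected Kullback--Leibler divergence of the
conditional law of $Y$ given $\cG$ from the law of a matrix with i.i.d.\
$N(0,1)$ entries. The shape of $Y$ may depend on $\cG$. The chain rule gives
\begin{equation}\label{eq:chain}
\Dv(Y\mid\cG,\cG')=\Dv(Y\mid\cG)+I(Y;\cG'\mid\cG),\qquad
\Dv(Y,Y'\mid\cG)=\Dv(Y\mid\cG)+\Dv(Y'\mid\cG,Y).
\end{equation}
In particular, conditioning on less can only decrease $\Dv$. Four other
standard inequalities, (F1)--(F4), are listed in Appendix~\ref{app}. We write
$A\succeq A'-o_P(1)$ if the negative part of the least eigenvalue of $A-A'$
tends to $0$ in probability.

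\subsection{Multiplying by a vector that one does not know}

Suppose that one party holds a nearly Gaussian matrix $Y$, another holds $X$,
and both see~$\cG$. The first lemma says that the second party can know
$X^\top Y$ only through the part of $X$ lying in a small subspace that the
first party could have named.

\begin{lemma}\label{lem:resample}
Let $Y$ be a random matrix with $N$ rows, let $\cG,\Theta$ be random
variables, and let $X\in\R^{N\times k}$ be a function of $\Theta$. Put
$J=I(Y;\Theta\mid\cG)$. For every integer $R\ge1$ there is a random orthogonal
projection $P$ on $\R^N$ of rank at most $kR$, generated from $(Y,\cG)$ and
fresh randomness, such that
\[
I(Y;P\mid\cG)\le RJ
\qquad\text{and}\qquad
\Dv\big(B^\top Y\mid\cG,\Theta,P,PY\big)\le\frac{\Dv(Y\mid\cG)}{R}+J .
\]
Here $B=B(P,X)$ is an orthonormal basis of the column space of $(I-P)X$.
\end{lemma}

\begin{proof}
Given $(Y,\cG)$, draw $\Theta^1,\dots,\Theta^R$ independently from the
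conditional law of $\Theta$. By their conditional independence,
$I(Y;\Theta^{\le R}\mid\cG)\le RJ$. Let $P_r$ project onto the span of the
columns of $X^1,\dots,X^r$, with $P_0=0$, and let $B_r=B(P_{r-1},X^r)$.
Together the columns of $B_1,\dots,B_R$ are orthonormal, so they map a
standard Gaussian matrix to a standard Gaussian matrix. Also, given the bases,
knowing $B_1^\top Y,\dots,B_{r-1}^\top Y$ is the same as knowing $P_{r-1}Y$.
By~\eqref{eq:chain} and data processing,
\[
\sum_{r=1}^R\Dv\big(B_r^\top Y\mid\cG,\Theta^{\le R},P_{r-1}Y\big)
\le\Dv(Y\mid\cG,\Theta^{\le R})\le\Dv(Y\mid\cG)+RJ .
\]
Choose the $r$ with the smallest term, and reduce the conditioning in that
term to $(\cG,\Theta^r,P_{r-1},P_{r-1}Y)$. Put $P=P_{r-1}$. The lemma follows,
because $(Y,\cG,P,\Theta^r)$ has the same law as $(Y,\cG,P,\Theta)$.
\end{proof}

\subsection{Comparison with a single Gaussian observation}

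The second lemma concerns an observer who learns about $x$ only through an
observation $\zeta$ of strength $\Gamma$. If the observer is left with
Gaussian uncertainty of covariance at least $\Gamma-Q$ about $\zeta$, then it
estimates $x$ no better than one could from an observation of strength $Q$. We
need this also on an event, whose indicator is denoted by $\iota$.

\begin{lemma}\label{lem:compare}
Fix a distribution $\pi$ on $\R^k$ with finite second moment, vectors
$x_0,h\in\R^k$ and matrices $\Gamma,Q\succeq0$. Consider a sequence of
probability measures $\PP_0$, each carrying random vectors
$\zeta,\zb\in\R^k$, random matrices $\widehat\Gamma,\Sigma\succeq0$, and
random variables $\varphi\in\R$ and $\iota\in\{0,1\}$. Put
\[
\Lambda_x=\exp\big(\langle x-x_0,\zeta\rangle
-\tfrac12(x-x_0)^\top\widehat\Gamma(x-x_0)\big),
\]
and suppose that $\E_0\Lambda_x=1$ for all $x$. Assume the following under
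$\PP_0$.
\begin{enumerate}
\item[(i)] $\widehat\Gamma\to\Gamma$ in probability, and $\zeta$ converges in
law to $N(0,\Gamma)$ and is asymptotically independent of~$\iota$.
\item[(ii)] For every $\theta\in\R^k$, we have
$\E_0\big|\E_0[e^{\ii\langle\theta,\zeta\rangle}\mid\varphi,\iota,\zb,\Sigma]
-e^{\ii\langle\theta,\zb\rangle-\theta^\top\Sigma\theta/2}\big|\to0$.
\item[(iii)] $\Sigma$ is tight, and $\Sigma\succeq\Gamma-Q-o_P(1)$.
\end{enumerate}
Let $(x',\varphi',\iota')$ be any triple whose law is within total variation
distance $o(1)$ of the law of $(x,\varphi,\iota)$ under
$\pi(dx)\,\Lambda_x\,d\PP_0$. Then
\[
\E\big[\iota'(\langle h,x'\rangle-\varphi')^2\big]\ge
\E[\iota']\cdot h^\top\big(\Gamma_\pi-\Phi_\pi(Q)\big)h-o(1).
\]
\end{lemma}

\begin{proof}
It is enough to find, in every subsequence, a further subsequence along which
the bound holds. Let $g\sim N(0,I_k)$ be independent of everything else. By
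(i) and (ii), $\zb+\Sigma^{1/2}g$ converges in law, so $\zb$ is tight. Regard
$\varphi$ as an element of $[-\infty,\infty]$, and pass to a subsequence along
which all the variables converge jointly in law.

In the limit, $\zeta\sim N(0,\Gamma)$ is independent of $\iota$, its law given
$(\varphi,\iota,\zb,\Sigma)$ is $N(\zb,\Sigma)$, and
$\Sigma\succeq\Gamma-Q$. The limit of $\Lambda_x$ has mean one, so $\Lambda_x$
is uniformly integrable. Hence the law of $(x',\varphi',\iota')$ converges to
the law of $(x,\varphi,\iota)$ under $\pi(dx)\Lambda_x$ times the limit
measure.

On the limit space define $y=\zb+(\Sigma-\Gamma+Q)^{1/2}g$. Then
\[
\E_0[e^{\ii\langle\theta,y\rangle}\mid\iota]
=\E_0[e^{\ii\langle\theta,\zeta\rangle}\mid\iota]\;
e^{\theta^\top(\Gamma-Q)\theta/2}=e^{-\theta^\top Q\theta/2},
\]
so $y\sim N(0,Q)$ is independent of $\iota$. Write $s=x-x_0$ and
$\Lambda'_x=\exp(\langle s,y\rangle-s^\top Qs/2)$. Given
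$(\varphi,\iota,\zb,\Sigma)$, both $\Lambda_x$ and $\Lambda_x'$ have
conditional mean $\exp(\langle s,\zb\rangle+s^\top(\Sigma-\Gamma)s/2)$. We may
therefore weight by $\Lambda'_x$ in place of $\Lambda_x$.

Under this weighting, $(x,y)$ is independent of $\iota$, the vector $y+Qx_0$
is an observation of $x$ of strength $Q$, and $\varphi$ is independent of $x$
given $(y,\iota)$. So the limit satisfies the claimed inequality with no error
term. The loss is nonnegative and lower semicontinuous, and Fatou's lemma
completes the proof.
\end{proof}

\section{Proof of the lower bound}

We stop the protocol at about the first moment when the blackboard predicts $V$
slightly better than state evolution allows. At that moment a single machine
knows hardly more about $V$ than the blackboard does. This limits what it
knows about its own factors (Section~\ref{sec:rows}). That in turn limits what
all the machines together can have said about any one row of $V$
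(Section~\ref{sec:cols}). The two steps compose to the map $\Psi$, and they
show that the moment never arrives.

Suppose that Theorem~\ref{thm:main} fails for some $\eps$. By
Lemma~\ref{lem:phi} we can fix $\Qb$ and $\delta>0$ with
\[
\Psi(\Qb)+3\delta I\preceq\Qb\preceq Q_*+\tfrac\eps2I .
\]
For each integer $m\ge2$, choose a dimension $d\ge e^m$ and a protocol that
violates the theorem with $c=m^{-4}$. All limits below are taken as
$m\to\infty$, and $C$ denotes constants that do not depend on~$m$.

By fixing the coins we make the protocol deterministic. We pad it to exactly
$T=\lfloor d^2/m^4\rfloor$ bits, and write $\Pi_t$ for the first $t$ of them.
By merging machines we arrange that each machine $a$ holds $n_a$ samples,
where $n/m\le n_a\le3n/m$. We write $i\in a$ if sample $i$ belongs to $a$, and
$Z_a,U_a,W_a$ for the corresponding submatrices. We will prove that the output
satisfies
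\begin{equation}\label{eq:goal}
\frac1d\,V^\top(I-P)V\succeq\Gamma_\nu-\Qb
\qquad\text{with probability }1-o(1).
\end{equation}
Since $V^\top V/d\to\Gamma_\nu$, this contradicts the choice of the protocols.

\subsection{Stopping the protocol}

Let $b\ge1$ bound the norm of every point in the support of $\nu$. For a unit
vector $h\in\R^k$ put
\[
e_h=h^\top\big(\Gamma_\nu-\Psi(\Qb)\big)h-\delta .
\]
Fix a finite net $\cN$ of unit vectors so fine that, for every matrix
$0\preceq A\preceq b^2I$,
\begin{equation}\label{eq:net}
h^\top Ah\ge e_h-\delta\ \text{ for all }h\in\cN
\quad\Longrightarrow\quad A\succeq\Gamma_\nu-\Qb .
\end{equation}
We measure progress by the loss of predicting the rows of $V$ one after
another:
\[
\ell_{t,h}(V)=\frac1d\sum_{j=1}^d
\big(\langle h,v_j\rangle-\E[\langle h,v_j\rangle\mid\Pi_t,v_{<j}]\big)^2 .
\]
The laws of $Z$ under different spikes are mutually absolutely continuous. So,
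given $\Pi_t$, this formula defines $\ell_{t,h}(V')$ for every $V'$ with rows
in the support of $\nu$.

A \emph{predictor for time $t$} is a sequence of real functions
$y_j=y_j(\Pi_t,v_{<j})$. The next bound is strong enough for a union bound
over $e^{o(d)}$ predictors.

\begin{lemma}\label{lem:azuma}
For every predictor for time $t$, every unit vector $h$ and every $s>0$,
\[
\PP\big\{\|Vh-y\|^2/d\le\ell_{t,h}(V)-s\big\}\le\exp\big(-s^2d/(128b^4)\big).
\]
\end{lemma}

\begin{proof}
Clipping $y_j$ to $[-b,b]$ only reduces its error. Let
$x_j=\langle h,v_j\rangle$ and $\bar x_j=\E[x_j\mid\Pi_t,v_{<j}]$. Then
$(x_j-y_j)^2-(x_j-\bar x_j)^2\ge2(x_j-\bar x_j)(\bar x_j-y_j)$. The terms on
the right are martingale differences bounded by $8b^2$. Apply Azuma's
inequality.
\end{proof}

We now add a referee who sees $V$ and the blackboard. Let $r_{t,h}$ be the
least number of rows of $V$ that must be changed to obtain a $V'$ with
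$\ell_{t,h}(V')\le e_h$, and let $r_{t,h}=\infty$ if there is no such $V'$. At
each time $t=0,\dots,T$ the referee goes through the vectors $h\in\cN$ in a
fixed order. For each of them, she stops the protocol with probability
\[
\exp(-r_{t,h}/d^{1/4}),
\]
and in that case announces the \emph{label} $h$. Let $\tau$ be the time at
which she stops. If she never does, then $\tau=T$ and the label is empty. The
\emph{record} $O$ consists of $\tau$, $\Pi_\tau$ and the label.

\begin{lemma}\label{lem:referee}
The record has the following properties.
\begin{enumerate}
\item[(a)] Fix $\Pi_T$. Changing one row of the matrix shown to the referee
changes the law of $O$ by $O(d^{-1/4})$ in total variation.
\item[(b)] On the event that the label is $h$, we have
$\ell_{\tau,h}(V)\le e_h+o_P(1)$.
\item[(c)] Let $\cS$ be a random variable with $I(V;\cS\mid O)\le Cd/m$. Every
projection $P=P(O,\cS)$ of rank at most $Cd/m$ satisfies~\eqref{eq:goal},
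uniformly over the choice of $\cS$ and $P$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Let $p_1,p_2,\dots$ and $p'_1,p'_2,\dots$ be the successive stopping
probabilities for the two matrices. Each $r_{t,h}$ changes by at most one, so
$|p_s-p'_s|\le(e^{d^{-1/4}}-1)p_s$. Couple the two referees step by step. They
disagree with probability at most
$\sum_s|p_s-p_s'|\prod_{s'<s}(1-p_{s'})\le e^{d^{-1/4}}-1$.

(b) The probability of stopping at a pair with $r_{t,h}>\sqrt d$ is at most
$(T+1)|\cN|e^{-d^{1/4}}=o(1)$. There are $e^{O(\sqrt d\log d)}$ ways to choose
at most $\sqrt d$ rows together with new values for them. Each choice defines
a map $V\mapsto V'$. It also defines a predictor for time $t$, which evaluates
the conditional expectations in $\ell_{t,h}$ at $v'_{<j}$. The error
$\|Vh-y\|^2/d$ of this predictor is $\ell_{t,h}(V')+O(d^{-1/2})$. Apply
Lemma~\ref{lem:azuma} with $s=d^{-1/8}$ to all choices and all $t,h$. With
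probability $1-o(1)$ we get $\ell_{t,h}(V)\le\ell_{t,h}(V')+o(1)$ for all of
them, which proves~(b).

(c) Let $t=\max(\tau-1,0)$. If $\tau\ge1$, then $\ell_{t,h}(V)>e_h$ for all
$h\in\cN$, since otherwise the referee would have stopped at time $t$. Also,
$\ell_{0,h}(V)$ converges to the variance of $\langle h,v_1\rangle$, which is
at least $e_h+\delta$. So with probability $1-o(1)$ we have
$\ell_{t,h}(V)\ge e_h$ for all $h\in\cN$.

Take a $\sqrt{\delta d/2}$-net of the ball of radius $b\sqrt d$ in the range
of $P$, with $e^{o(d)}$ points. Let $\cB$ be the event that
$\|Vh-y\|^2/d\le\ell_{t,h}(V)-\delta/2$ for some $h\in\cN$ and some point $y$
of this net.

First suppose that $\cS$ is redrawn from its law given $O$. It is then a
function of $O$ and of independent randomness, which we fix. The record is
determined by $\Pi_t$ together with $\tau$, the label and at most one more
bit. Each choice of these three items, and of an index into the net, defines a
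predictor for time $t$. By Lemma~\ref{lem:azuma} and a union bound, $\cB$ has
probability $e^{-\Omega(d)}$ in this experiment. The true law has divergence
$I(V;\cS\mid O)=o(d)$ from this one, so $\PP(\cB)=o(1)$ by (F2).

Outside $\cB$, let $y$ be the net point closest to $PVh$. Then
\[
\|(I-P)Vh\|^2=\|Vh-y\|^2-\|PVh-y\|^2\ge(\ell_{t,h}(V)-\delta)\,d ,
\]
and~\eqref{eq:net} completes the proof.
\end{proof}

The referee does not disturb the usual product structure of a protocol. For
each value $o$ of the record, there are functions $g_o$ and $f_{o,a}$ with
\begin{equation}\label{eq:product}
\PP\{O=o\mid U,V,Z\}=g_o(V)\prod_af_{o,a}(Z_a).
\end{equation}
Hence the pairs $(U_a,Z_a)$ are independent given $(O,V)$, and the matrices
$Z_a$ are independent given $(O,U,V)$. The same is true at every earlier step.
So the record can be viewed as a conversation between machine $a$ and a second
party who knows $V$ and plays everyone else. By (F4),
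\[
I(Z_a;U,V\mid O)\le I(Z_a;U,V)\le\Dv(Z_a\mid U,V)
=\frac{\E\|U_aV^\top\|_F^2}{2d}\le\frac{Cd}m .
\]
The record has entropy $H(O)\le T+C$, so
$\Dv(Z_a\mid O)\le\Dv(Z_a\mid U,V)+H(O)\le Cd^2/m^4$.

Apply Lemma~\ref{lem:resample} to each machine, with independent randomness,
taking $Y=Z_a$, $\cG=O$, $\Theta=(U,V)$, $X=U_a$ and $R=\lceil d/m^2\rceil$.
We obtain projections $P_a$ on $\R^{n_a}$, generated from $(Z_a,O)$, and
orthonormal bases $B_a$ of the column spaces of $(I-P_a)U_a$, such that
\begin{gather}
\operatorname{rank}P_a\le Cd/m^2,\qquad I(Z_a;P_a\mid O)\le Cd^2/m^3,
\label{eq:Pa}\\
\Dv\big(B_a^\top Z_a\mid O,U,V,P_a,P_aZ_a\big)\le Cd/m .\label{eq:fresh}
\end{gather}
Think of $P_aU_a$ as the part of its factors that machine $a$ knows. The
remainder is measured by
\[
\Delta_a=\frac1d\,U_a^\top(I-P_a)U_a .
\]
Since $\|\Delta_a\|\le\|U_a\|_F^2/d$ and $\mu$ has a fourth moment, we have
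$\E\|\Delta_a\|^2\le C/m^2$.

\subsection{What a machine knows about its factors}\label{sec:rows}

\begin{lemma}\label{lem:rows}
$\sum_a\Delta_a\succeq\alpha\big(\Gamma_\mu-\Phi_\mu(\Qb)\big)-o_P(1)$.
\end{lemma}

The proof examines one sample at a time. Fix $i\in a$, and let $u_{-i}$ denote
the factors of the other samples of machine $a$. Let $\PP_0^{i}$ be the
experiment in which $z_i$ is replaced by pure noise $N(0,I_d)$, while the
protocol, the referee and all later constructions follow unchanged rules. Put
\[
\zeta_i=V^\top z_i/\sqrt d,\qquad\widehat\Gamma=V^\top V/d,\qquad
\Lambda_u=\exp\big(\langle u,\zeta_i\rangle-u^\top\widehat\Gamma u/2\big).
\]
Nothing that we construct from the data looks at $u_i$ directly. So the true
joint law of $u_i$, the data and these constructions is
$\mu(du)\,\Lambda_u\,d\PP_0^i$. Since $\mu$ is centered and $\widehat\Gamma$
is bounded, Jensen's inequality gives
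$\bar\Lambda_i:=\int\Lambda_u\,\mu(du)\ge1/C$. Therefore, once $u_i$ is
integrated out,
\begin{equation}\label{eq:dom}
d\PP_0^i=d\PP/\bar\Lambda_i\le C\,d\PP .
\end{equation}

Under $\PP_0^i$ the sample $z_i$ is independent of $V$. Conditioning on the
record can destroy this independence, because the other samples of the machine
depend on $V$. We restore it by also conditioning on a sufficient statistic
for those samples. The statistic includes some extra noise, so that it does
not give away $z_i$. Let $\widetilde V=V/\sqrt m+G$, where
$G\in\R^{d\times k}$ is an independent standard Gaussian matrix, and put
\[
H_i=\frac1{\sqrt d}\sum_{l\in a,\ l\ne i}z_lu_l^\top+\frac{\widetilde V}{\sqrt m},
\qquad
\cG_i=(O,P_a,u_{-i},H_i).
\]

\begin{lemma}\label{lem:onerow}
Under $\PP_0^i$, the sample $z_i$ is independent of $V$ given $\cG_i$.
Moreover, the divergence $\Dv(z_i\mid\cG_i)$ under $\PP_0^i$ is at most
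$Cd/m^2$ on average over $i\in a$.
\end{lemma}

\begin{proof}
Under $\PP_0^i$ and given $(u_{-i},V)$, the density of $(Z_a,\widetilde V)$
with respect to the standard Gaussian measure is $\exp\langle H_i,V\rangle$
times a function of $(u_{-i},V)$. By~\eqref{eq:product}, the probability of
the record given $(Z_a,V)$ is a function of $Z_a$ times a function of $V$.
Finally, $P_a$ is generated from $(Z_a,O)$. So for fixed $\cG_i$ the joint law
factors between $V$ and $(Z_a,\widetilde V)$. This proves the first claim.

For the second, we begin in the true experiment. By (F1),
$I(z_i;u_i\mid V)\le C$. Also, $u_{-i}$ is independent of $(z_i,u_i,V)$. Hence
\[
I(z_i;\cG_i\mid V)\le C+I(w_i;O,P_a,H_i\mid U_a,V).
\]
Write $G=(G'+G'')/\sqrt2$ with independent standard Gaussian matrices
$G',G''$, and put
\[
N'=\frac1{\sqrt d}\sum_{l\in a}w_lu_l^\top+\frac{G'}{\sqrt{2m}},\qquad
N''_i=-\frac{w_iu_i^\top}{\sqrt d}+\frac{G''}{\sqrt{2m}} .
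\]
Given $(U_a,V)$, the matrix $H_i$ is a function of $N'+N''_i$. By (F1),
revealing $N''_i$ after $(O,P_a,N')$ adds at most $Cm$ to the information
about $w_i$. The triple $(O,P_a,N')$ does not depend on $i$, and the $w_i$ are
independent given $(U_a,V)$. Therefore
\begin{align*}
\sum_{i\in a}I(w_i;O,P_a,N'\mid U_a,V)&\le I(W_a;O,P_a,N'\mid U_a,V)\\
&\le H(O)+I(Z_a;P_a\mid O)+Cmn_a\le Cd^2/m^3 .
\end{align*}
The second line uses that $P_a$ is generated from $(Z_a,O)$, then (F1) for
$N'$, and then~\eqref{eq:Pa}. Dividing by $n_a$ shows that
$I(z_i;\cG_i\mid V)\le Cd/m^2$ on average over $i\in a$.

It remains to change measure. The law of $\cG_i$ given $(z_i,V)$ is the same
under $\PP$ and $\PP_0^i$. Let $\kappa(z_i,V)\ge0$ be its divergence from the
law of $\cG_i$ given $V$ under $\PP$, so that $\E\kappa=I(z_i;\cG_i\mid V)$.
Under $\PP_0^i$ the sample $z_i$ is standard Gaussian and independent of $V$.
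So in that experiment
\[
\Dv(z_i\mid\cG_i)\le\Dv(z_i\mid\cG_i,V)=I_{\PP_0^i}(z_i;\cG_i\mid V)
\le\E_0^i\kappa\le C\,\E\kappa ,
\]
where the last step is~\eqref{eq:dom}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:rows}]
Fix a unit vector $h$, and put $\gamma=h^\top(\Gamma_\mu-\Phi_\mu(\Qb))h$. Let
$\iota\in\{0,1\}$ be any function of $(O,V)$. The main step is to show that
\begin{equation}\label{eq:rows}
\E\Big[\iota\sum_ah^\top\Delta_ah\Big]\ge\alpha\gamma\,\E\iota-o(1).
\end{equation}

\emph{Reduction to one sample.} For each machine, take a
$(\sqrt{n_a}/m)$-net, containing $0$, of the ball of radius $m\sqrt{n_a}$ in
the range of $P_a$. By~\eqref{eq:Pa}, the logarithm of its size is
$O(d\log m/m^2)=o(n_a)$. Let $A_a$ be the index of the net point closest to
$P_aU_ah$, and write $y_i$, for $i\in a$, for the coordinates of that point.
Its expected squared distance from $P_aU_ah$ is at most
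\[
n_a/m^2+\E\big[\|U_ah\|^2\,\mathbf 1\{\|U_ah\|>m\sqrt{n_a}\}\big]=o(n_a).
\]
From now on let $i$ be uniform in $\{1,\dots,n\}$, and let $a$ be its machine.
By Pythagoras, the left side of~\eqref{eq:rows} equals
$(n/d)\,\E[\iota(\langle h,u_i\rangle-y_i)^2]+o(1)$.

Let $u_{<i}$ denote the factors of the earlier samples of the same machine. By
the chain rule,
\[
\sum_{i\in a}I(u_i;A_a\mid O,V,P_a,u_{<i})\le H(A_a)=o(n_a).
\]
Redraw $A_a$ from its law given $(O,V,P_a,u_{<i})$, and let $\varphi$ be the
$i$th coordinate of the resulting net point. By Pinsker's inequality, the laws
of $(u_i,y_i,\iota)$ and $(u_i,\varphi,\iota)$ are within $o(1)$ in total
variation. Note that $\varphi$ and $\iota$ are functions of $(i,\cG_i,V)$ and
fresh randomness.

\emph{Applying the comparison.} We obtain~\eqref{eq:rows} from
Lemma~\ref{lem:compare}, with $\pi=\mu$, $x_0=0$, $\zeta=\zeta_i$,
$\Gamma=\Gamma_\nu$ and $Q=\Qb$. The measure $\PP_0$ picks $i$ uniformly and
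then runs $\PP_0^i$. We check the three conditions.

For (i), let $f$ be bounded and continuous. By~\eqref{eq:dom},
\[
\E_0[\iota f(\zeta)]=\E\Big[\iota\cdot\frac1n\sum_if(\zeta_i)/\bar\Lambda_i\Big].
\]
Given $V$, the terms of the average are bounded and i.i.d., and their mean is
the integral of $f$ against $N(0,\widehat\Gamma)$. So the average converges in
probability to the integral of $f$ against $N(0,\Gamma_\nu)$. The same
argument applies with $1$ in place of $\iota$, and (i) follows.

For (ii), apply Lemma~\ref{lem:resample} under $\PP_0^i$, with $Y=z_i$,
$\cG=\cG_i$, $\Theta=X=V$ and $R=\lceil d/m\rceil$. By Lemma~\ref{lem:onerow}
we have $J=0$. We get a projection $P'$ of rank at most $Cd/m$, and an
orthonormal basis $B'$ of the column space of $(I-P')V$, such that
\[
\Dv(B'^\top z_i\mid\cG_i,V,P',P'z_i)\le C/m
\]
on average over $i$. Put $\zb=V^\top P'z_i/\sqrt d$ and
$\Sigma=V^\top(I-P')V/d$. By Pinsker's inequality, the law of $\zeta$ given
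$(i,\cG_i,V,P',P'z_i)$ is within expected total variation distance $o(1)$ of
$N(\zb,\Sigma)$. This gives~(ii).

For (iii), construct $P'$ by the same rule in the true experiment. It is a
function of $O$ and of $\cS=(Z_a,U_a,\widetilde V,\text{fresh randomness})$.
By (F4) and (F1), $I(V;\cS\mid O)\le I(V;\cS)\le Cd/m$.
Lemma~\ref{lem:referee}(c) shows that $\Sigma\succeq\Gamma_\nu-\Qb$ with
probability $1-o(1)$. By~\eqref{eq:dom}, the same holds under $\PP_0$. As
$\Sigma$ is bounded, (iii) holds and~\eqref{eq:rows} is proved.

\emph{Concentration.} Let $M=\E[\sum_ah^\top\Delta_ah\mid O,V]$ and $s>0$.
Taking $\iota=\mathbf 1\{M\le\alpha\gamma-s\}$ in~\eqref{eq:rows} gives
$\E\iota\to0$. Given $(O,V)$ the matrices $\Delta_a$ are independent, so
\[
\E\Big(\sum_ah^\top\Delta_ah-M\Big)^2\le\sum_a\E\|\Delta_a\|^2\le C/m .
\]
Thus $\sum_ah^\top\Delta_ah\ge\alpha\gamma-o_P(1)$ for each fixed $h$. Since
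$\sum_a\Delta_a$ is a tight sequence of $k\times k$ matrices, the lemma
follows.
\end{proof}

\subsection{What the record reveals about one row of the spike}\label{sec:cols}

\begin{lemma}\label{lem:cols}
Let $h\in\cN$, and let $\iota$ be the indicator that the label is $h$. Then
\[
\E[\iota\,\ell_{\tau,h}(V)]\ge(e_h+\delta)\,\E\iota-o(1).
\]
\end{lemma}

\begin{proof}
Let $j$ be uniform in $\{1,\dots,d\}$, and let $\varphi$ be the prediction of
$\langle h,v_j\rangle$ used in $\ell_{\tau,h}$. It is a function of
$(j,O,v_{<j})$, and the left side above is
$\E[\iota(\langle h,v_j\rangle-\varphi)^2]$.

Fix an atom $x_0$ of $\nu$, and let $\PP_0=\PP(\,\cdot\mid v_j=x_0)$, so that
$\PP_0\le C\,\PP$. Write $Z_a^{j}$ for the $j$th column of $Z_a$, and put
\[
\zeta_a=\frac1{\sqrt d}\,U_a^\top\Big(Z_a^j-\frac{U_ax_0}{\sqrt d}\Big),
\qquad\zeta=\sum_a\zeta_a,\qquad\widehat\Gamma=\frac{U^\top U}d .
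\]
Suppose that the referee were always shown $x_0$ in place of $v_j$. Then,
given $v_j=x$, the law of $(j,U,Z,(v_l)_{l\ne j},O)$ would be exactly
$\Lambda_x\,d\PP_0$, with $\Lambda_x$ as in Lemma~\ref{lem:compare}. By
Lemma~\ref{lem:referee}(a), this substitution changes the law of
$(v_j,\varphi,\iota)$ by $o(1)$.

We apply Lemma~\ref{lem:compare} with $\pi=\nu$, $\Gamma=\alpha\Gamma_\mu$ and
$Q=\alpha\Phi_\mu(\Qb)$. Its conclusion is the claim, because
$\Phi_\nu(Q)=\Psi(\Qb)$. It remains to check its conditions.

For (i), write $\zeta^{(j)}$ for the value of $\zeta$ at index $j$. For
bounded continuous $f$,
\[
\E_0[\iota f(\zeta)]=\E\Big[\iota\cdot\frac1d\sum_j
\frac{\mathbf 1\{v_j=x_0\}}{\nu(x_0)}f(\zeta^{(j)})\Big].
\]
Given $U$, the terms are bounded and i.i.d., and their mean is the integral of
$f$ against $N(0,\widehat\Gamma)$. As $\widehat\Gamma\to\alpha\Gamma_\mu$,
condition (i) follows as before.

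For (ii), let $\cF=(j,O,U,V)$. Conditional laws given $\cF$ are the same under
$\PP$ and $\PP_0$. By~\eqref{eq:product}, the vectors $\zeta_a$ are
independent given $\cF$. Put
\[
\zb=\sum_a\E[\zeta_a\mid\cF],\qquad\Sigma=\sum_a\Cov(\zeta_a\mid\cF).
\]
Replace the $\zeta_a$, one at a time, by Gaussian vectors with the same
conditional mean and covariance. For fixed $\theta$, this changes
$\E[e^{\ii\langle\theta,\zeta\rangle}\mid\cF]$ by at most
$C\sum_a\E[\|\zeta_a\|^3\mid\cF]$. Under $\PP_0$ and given $U$, we have
$\zeta_a\sim N(0,U_a^\top U_a/d)$. So the expected change is at most
$Cm\cdot m^{-3/2}=o(1)$. Since $\varphi$ and $\iota$ are functions of $\cF$,
condition (ii) holds. The same formula gives
$\E_0\Sigma\preceq(n/d)\Gamma_\mu$, so $\Sigma$ is tight.

For the inequality in (iii) we may work under $\PP$. Let
$\cF_a=(\cF,P_a,P_aZ_a)$, and write $(I-P_a)U_a=B_aK_a$, so that
$K_a^\top K_a/d=\Delta_a$. Then $\zeta_a$ differs from
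$K_a^\top B_a^\top Z_a^j/\sqrt d$ by a function of $\cF_a$. Let $\kappa_a$ be
the divergence of the law of $B_a^\top Z_a^j$ given $\cF_a$ from the standard
Gaussian law. By~\eqref{eq:chain}, the divergences of the $d$ columns of
$B_a^\top Z_a$ add up to at most the divergence of the whole matrix.
So~\eqref{eq:fresh} gives $\E\kappa_a\le C/m$. By (F3),
\[
\Cov(\zeta_a\mid\cF_a)\succeq\Delta_a-2\sqrt{\kappa_a}\,\|\Delta_a\|\,I .
\]
The law of total covariance now yields
\[
\Sigma\succeq\E\Big[\sum_a\Delta_a\Bigm|\cF\Big]
-2\,\E\Big[\sum_a\sqrt{\kappa_a}\,\|\Delta_a\|\Bigm|\cF\Big]I .
\]
By Cauchy--Schwarz, the last term has expectation $O(m^{-1/2})$. For the first
term we use Lemma~\ref{lem:rows}. The shortfall in that lemma is bounded,
because $\Delta_a\succeq0$, and so it tends to zero in mean. Hence
$\Sigma\succeq\alpha(\Gamma_\mu-\Phi_\mu(\Qb))-o_P(1)=\Gamma-Q-o_P(1)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
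Let $h\in\cN$, and let $\iota$ be the indicator that the label is $h$. The
loss is bounded, so Lemma~\ref{lem:referee}(b) gives
$\E[\iota\,\ell_{\tau,h}(V)]\le e_h\E\iota+o(1)$. Comparing this with
Lemma~\ref{lem:cols}, we find that $\E\iota\to0$. Since $\cN$ is finite, with
probability $1-o(1)$ the referee never stops, and the record contains the
whole blackboard.

Let $a$ be the machine that produces the output. By (F4),
$I(V;Z_a\mid O)\le Cd/m$. Apply Lemma~\ref{lem:referee}(c), with $\cS=Z_a$, to
the projection that equals the output when the label is empty and is zero
otherwise. This proves~\eqref{eq:goal}, and with it the theorem.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:threshold}]
By Lemma~\ref{lem:phi}, as $s\downarrow0$ we have
$\Phi_\mu(sI)\preceq(\lambda^2+o(1))sI$, and hence
$\Psi(sI)\preceq(\alpha\lambda^2+o(1))sI$. So for each small $s>0$ there is an
$\eta>0$ with $\Psi(sI)+\eta I\preceq sI$. Monotonicity gives
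$Q_*\preceq Q_\eta\preceq sI$, and therefore $Q_*=0$. Now apply
Theorem~\ref{thm:main} with arbitrarily small $\eps$.
\end{proof}

\section{Streaming PCA}

\begin{proof}[Proof of Corollary~\ref{cor:stream}]
Let $c_0$ be the constant in Theorem~\ref{thm:main}. Cut the stream into
$m=\lceil2/c_0\rceil$ nearly equal intervals, and give each to a machine. The
machines simulate the algorithm, writing its memory on the board at the end of
each interval. This takes $mLS$ bits, so $c=c_0/m$ suffices.
\end{proof}

The matching algorithm rests on two known results for rank one. Under the
assumptions of Proposition~\ref{prop:upper}, put
$q_0=(\alpha\lambda^2-1)/(\alpha\lambda^2+\lambda)$. First, the ratio of the
top two singular values of $Z$ converges to a constant larger than one, and
the top right singular vector has overlap tending to
$q_0$~\cite{Paul07,BGN12}. Second, AMP with Lipschitz denoisers obeys state
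evolution when it is started from this singular vector, signed to correlate
positively with $V$~\cite{MV21}. With posterior means as denoisers, the
limiting overlap after any fixed number $t$ of steps is at least
$\Psi^t(q_0)$.

\begin{proof}[Proof of Proposition~\ref{prop:upper}]
Comparison with the best linear estimates gives
$\Phi_\mu(q)\ge\lambda^2q/(1+\lambda q)$ and $\Phi_\nu(q)\ge q/(1+q)$. Hence
$\Psi(q)>q$ on $(0,q_0)$. So $q_1\ge q_0$, we have $\Psi(q)\ge q$ on
$[0,q_1]$, and $\Psi^t(q_0)\to q_1$. As $\Psi(Q_\eta)<Q_\eta$, it follows that
$Q_\eta\ge q_1$. Conversely, if $q$ is slightly larger than $q_1$, then
$\Psi(q)+\eta\le q$ for small $\eta$, and so $Q_\eta\le q$. Thus $Q_*=q_1$.

One pass computes a product with $Z$ or $Z^\top$, to any fixed inverse
polynomial accuracy, in $O(d\log d)$ bits. The rounding errors are
perturbations of the kind allowed in~\cite[Corollary~1.1]{HP14}. So $O(\log d)$
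passes find the top singular vector up to sign and error $1/d$, with
probability $1-o(1)$. From each of the two signs, run $t$ steps of AMP, where
$\Psi^t(q_0)>q_1-\eps$, and output the span of the two estimates. The
posterior means are Lipschitz for bounded or Gaussian priors, and
$\|Z\|=O(\sqrt d)$ with probability $1-o(1)$. So the errors grow by only a
constant factor during these steps.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:sparse}]
The lower bound follows from Corollaries~\ref{cor:threshold}
and~\ref{cor:stream}. For the upper bound we use the standard exhaustive
search. Given $V$, the samples are Gaussian with covariance
$A=I+\lambda VV^\top/d$. Call a unit vector sparse if it has at most $2\rho d$
nonzero entries. By Bernstein's inequality and a union bound over supports and
nets, with probability $1-o(1)$ every sparse $x$ satisfies
\[
|x^\top(Z^\top Z/n-A)x|\le C\sqrt{\rho\log(1/\rho)},
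\]
where $C$ depends only on $\alpha$ and $\lambda$.

Round each entry of $Z$, independently and without bias, to a multiple of
$\rho$. With probability $1-o(1)$ this changes $Z$ by $O(\rho\sqrt d)$ in
operator norm. Since $\|Z\|_F^2=O(d^2)$, the rounded matrix fits in $O(d^2)$
bits under a variable-length code. Store it, and output the sparse $x$ that
maximizes its empirical variance. The vector $V/\|V\|$ is sparse with
probability $1-o(1)$, so the output satisfies
$\lambda\langle x,V\rangle^2/d\ge\lambda\|V\|^2/d-O(\sqrt{\rho\log(1/\rho)})$.
For small $\rho$ this gives overlap at least $0.99$.
\end{proof}

\section{Matrix-vector algorithms}

A protocol can compute products only approximately, and an arbitrary algorithm
might depend on every digit of the answers. We hide the rounding errors under
a negligible amount of Gaussian noise.

\begin{proof}[Proof of Corollary~\ref{cor:matvec}]
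Let $Z'=Z+d^{-5}W'$, where $W'$ is an independent standard Gaussian matrix.
Given $(U,V)$, the laws of $Z$ and $Z'$ are within $o(1)$ in total variation.
So we may run the algorithm on $Z'$.

We may assume that its right queries are orthonormal, and likewise its left
queries. For a right query $q$, the only new part of the answer is
$(I-P_L)Z'q$, where $P_L$ projects onto the earlier left queries. By
rotational invariance of $W'$, given $(U,V,Z)$ and the past, this part has the
law of
\[
(I-P_L)(Zq+d^{-5}g),\qquad g\sim N(0,I_n).
\]
The same holds for left queries, with the two sides exchanged.

Let $c_0$ be the constant of Theorem~\ref{thm:main} for $\eps/2$, and divide
the samples evenly among $m=\lceil2/c_0\rceil$ machines. All of them simulate
the algorithm, using public coins for its randomness and for the vectors $g$.
For each query, every machine writes its contribution to the product with $Z$
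or $Z^\top$, using $O(\log d)$ bits per entry. On the event $\|Z\|_F\le d^2$,
which has probability $1-o(1)$, this determines the product up to an error of
norm $d^{-10}$. The error changes the law of each answer by at most $d^{-5}$
in total variation, and the law of the whole run by $o(1)$. Each query costs
$O(md\log d)$ bits, so Theorem~\ref{thm:main} applies when $c$ is small
enough.
\end{proof}

\begin{thebibliography}{99}\small

\bibitem{AL17} Z.~Allen-Zhu and Y.~Li. First efficient convergence for
streaming $k$-PCA: a global, gap-free, and near-optimal rate. FOCS, 2017.

\bibitem{BBP05} J.~Baik, G.~Ben Arous and S.~P\'ech\'e. Phase transition of
the largest eigenvalue for nonnull complex sample covariance matrices.
\emph{Ann. Probab.}, 2005.

\bibitem{BGN12} F.~Benaych-Georges and R.~R. Nadakuditi. The singular values
and vectors of low rank perturbations of large rectangular random matrices.
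\emph{J. Multivariate Anal.}, 2012.

\bibitem{BGMNW16} M.~Braverman, A.~Garg, T.~Ma, H.~L. Nguyen and D.~P.
Woodruff. Communication lower bounds for statistical estimation problems via a
distributed data processing inequality. STOC, 2016.

\bibitem{CMW20} M.~Celentano, A.~Montanari and Y.~Wu. The estimation error of
general first order methods. COLT, 2020.

\bibitem{DS18} Y.~Dagan and O.~Shamir. Detecting correlations with little
memory and communication. COLT, 2018.

\bibitem{Dey26} A.~Dey. The phase transition in online PCA depends on
$n/d\log(d)$, not $n/d$. arXiv:2607.23914.

\bibitem{DH24} R.~Dudeja and D.~Hsu. Statistical-computational trade-offs in
tensor PCA and related problems via communication complexity.
\emph{Ann. Statist.}, 2024.

\bibitem{DR14} C.~Dwork and A.~Roth. \emph{The Algorithmic Foundations of
Differential Privacy}. Now Publishers, 2014.

\bibitem{FJSW26} D.~Fu, C.~Jones, Y.~Sohn and A.~S. Wein. Degree-$o(n)$
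optimality of approximate message passing. arXiv:2611.35830.

\bibitem{GHPS26} S.~Garg, J.~Hastings, C.~Pabbaraju and V.~Sharan. A unified
approach to memory-sample tradeoffs for detecting planted structures.
arXiv:2603.00770.

\bibitem{HP14} M.~Hardt and E.~Price. The noisy power method: a meta algorithm
with applications. NIPS, 2014. arXiv:1311.2495.

\bibitem{JJKNS16} P.~Jain, C.~Jin, S.~M. Kakade, P.~Netrapalli and A.~Sidford.
Streaming PCA: matching matrix Bernstein and near-optimal finite sample
guarantees for Oja's algorithm. COLT, 2016.

\bibitem{LKZ17} T.~Lesieur, F.~Krzakala and L.~Zdeborov\'a. Constrained
low-rank matrix estimation: phase transitions, approximate message passing and
applications. \emph{J. Stat. Mech.}, 2017.

\bibitem{Li26} Z.~Li. Almost sharp equivalence between approximate message
passing and low-degree polynomials. arXiv:2609.06988.

\bibitem{MS26} Memory-sample tradeoffs in high-dimensional statistics.
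arXiv:2612.42591.

\bibitem{Mio17} L.~Miolane. Fundamental limits of low-rank matrix estimation:
the non-symmetric case. Preprint, 2017.

\bibitem{MCJ13} I.~Mitliagkas, C.~Caramanis and P.~Jain. Memory limited,
streaming PCA. NIPS, 2013.

\bibitem{Mon08} A.~Montanari. Estimating random variables from random sparse
observations. \emph{European Trans. Telecommunications}, 2008.

\bibitem{MV21} A.~Montanari and R.~Venkataramanan. Estimation of low-rank
matrices via approximate message passing. \emph{Ann. Statist.}, 2021.

\bibitem{MWe22} A.~Montanari and A.~S. Wein. Equivalence of approximate
message passing and low-degree polynomials in rank-one matrix estimation.
Preprint, 2022.

\bibitem{MWu22} A.~Montanari and Y.~Wu. Statistically optimal first order
algorithms: a proof via orthogonalization. Preprint, 2022.

\bibitem{Paul07} D.~Paul. Asymptotics of sample eigenstructure for a large
dimensional spiked covariance model. \emph{Statistica Sinica}, 2007.

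\bibitem{PX24} E.~Price and Z.~Xun. Spectral guarantees for adversarial
streaming PCA. arXiv:2408.10332.

\bibitem{RT12} P.~Raghavendra and N.~Tan. Approximating CSPs with global
cardinality constraints using SDP hierarchies. SODA, 2012.

\bibitem{RF12} S.~Rangan and A.~K. Fletcher. Iterative estimation of
constrained rank-one matrices in noise. ISIT, 2012.

\bibitem{Raz16} R.~Raz. Fast learning requires good memory: a time-space lower
bound for parity learning. FOCS, 2016.

\bibitem{SER18} M.~Simchowitz, A.~El Alaoui and B.~Recht. Tight query
complexity lower bounds for PCA via finite sample deformed Wigner law. STOC,
2018.

\bibitem{Unr07} D.~Unruh. Random oracles and auxiliary input. CRYPTO, 2007.

\end{thebibliography}

\appendix
\section{Deferred Standard Facts}\label{app}

We use four inequalities from information theory.

\begin{enumerate}
\item[(F1)] If $G$ is a standard Gaussian matrix independent of $(X,Y,\cG)$,
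then $I(X;Y+\sigma G\mid\cG)\le\E\|Y\|_F^2/(2\sigma^2)$. To see this, compare
the conditional law of $Y+\sigma G$ with the law of $\sigma G$.

\item[(F2)] For probability measures $\PP,\PP'$ and an event $\cB$, we have
$\PP(\cB)\log(1/\PP'(\cB))\le\KL(\PP\,\|\,\PP')+\log2$. This is data
processing applied to the indicator of $\cB$.

\item[(F3)] If the law of a vector $g$ has divergence $\kappa$ from $N(0,I)$,
then $\Cov(g)\succeq(1-2\sqrt\kappa)I$. Indeed, a one-dimensional projection
with variance $s\le1$ has divergence at least
$(s-1-\log s)/2\ge(1-s)^2/4$.

\item[(F4)] Suppose that $O$ is generated in finitely many steps. Suppose that
each step, given the earlier ones, is either independent of $Y$ given $X$ or
independent of $X$ given $Y$. Then $I(X;Y\mid O)\le I(X;Y)$. Indeed, for a
step $M$ of the first kind,
$I(X;Y\mid\text{past},M)\le I(X,M;Y\mid\text{past})=I(X;Y\mid\text{past})$,
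and the other kind is symmetric.
\end{enumerate}

\begin{lemma}\label{lem:phi}
Let $\pi$ have a finite fourth moment. The map $\Phi_\pi$ is monotone in the
semidefinite order, is bounded by $\Gamma_\pi$, and is continuous along
increasing sequences. If $\pi$ is centered, then
$\Phi_\pi(sI)=s\Gamma_\pi^2+o(s)$ as $s\downarrow0$. The limits $Q_\eta$ and
$Q_*$ exist, $Q_\eta$ decreases to $Q_*$ as $\eta\downarrow0$, and
$\Psi(Q_\eta)=Q_\eta-\eta I$.
\end{lemma}

\begin{proof}
The sum of conditionally independent observations of strengths $Q$ and $Q'$ is
an observation of strength $Q+Q'$, and it is sufficient for the pair. So along
an increasing sequence of strengths, the posterior means form a martingale
that is bounded in $L^2$. This gives monotonicity and boundedness, and
martingale convergence gives continuity.

For the expansion, observe $sx$ plus a Brownian motion at time $s$, and let
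$C_s$ be the posterior covariance. The filtering equation gives
$\Phi_\pi(sI)=\int_0^s\E\,C_t^2\,dt$ for centered $\pi$. As $t\downarrow0$ we
have $C_t\to\Gamma_\pi$ in probability, and the fourth moment makes
$\|C_t\|^2$ uniformly integrable.

Finally, the iterates of $Q\mapsto\Psi(Q)+\eta I$ from $0$ are increasing and
bounded, so they converge to a fixed point $Q_\eta$. Each iterate is monotone
in $\eta$, and hence so is $Q_\eta$.
\end{proof}

\end{document}
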